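# Optimal Regret for Online Learning with Exact Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when past rounds can be deleted without warning and the learner must then act as if it had never seen them. We determine the optimal regret for $T$ rounds and $k$ deletions when every record is kept for at least $L$ rounds. A learner that may leave a placeholder for each deleted record attains the optimal rate $\tilde\Theta(\sqrt T+\min\{k,T/\sqrt L\})$ without knowing $k$ or $L$. A learner that may leave no trace faces a trade-off, which we characterize up to logarithmic factors: guaranteeing regret $R\ll T/\sqrt L$ in the absence of deletions costs an additional $\sqrt{kT/R}$. In particular, every algorithm with $O(\sqrt T)$ regret suffers $\Omega(T^{3/4})$ regret when it is retrained from scratch, even if all records are kept for a small constant fraction of the horizon. The matching algorithm splits each reward among overlapping windows, following the decomposition of temporal feedback graphs by Gatmiry and Schneider.

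## 1 Introduction

An online learner makes a decision for one user after another and learns from the record that each user leaves behind. Its performance is measured by regret, the amount by which the best fixed decision would have outperformed it. With $K$ possible decisions and $T$ users, the optimal regret is of order $\sqrt{T\log K}$.

This guarantee assumes that records remain available forever, but users may ask for their data to be erased. *Exact unlearning* requires the learner to behave, from then on, as it would have without the erased record. Hu, Schölkopf and Sanyal (2025) brought unlearning into online learning and gave regret bounds that grow polynomially with the number $k$ of deletions. Retraining the Hedge algorithm after each deletion has regret $O(\sqrt{T\log K}+k)$. Such bounds say nothing about a system in which most records are eventually erased. To our knowledge, the optimal regret under unlearning has not been determined.

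If records can be erased the moment they arrive, regret linear in $k$ is unavoidable. In practice a request is carried out only after a grace period. We therefore add a parameter $L$, the number of rounds for which every record is kept, with $L=1$ imposing no restriction. We also distinguish two meanings of "without the erased record":

- **Traceless unlearning.** The learner acts as if the record had never arrived. This is the usual meaning of retraining from scratch.
- **Unlearning with placeholders.** The record is replaced by a blank symbol, as in the reference run of Hu et al. Its content is gone, but the learner can see that something was there.

### 1.1 Our results

We determine the optimal regret under both definitions. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT)$.

**Algorithms (Section 3).** A deletion schedule defines a temporal feedback graph in the sense of Gatmiry and Schneider (2024). They handle a known graph by splitting each round among *orders*, which are sets of rounds in which each round sees all the earlier ones. Our graph is unknown, but every window of at most $L$ consecutive rounds is an order. Moreover, splitting a round evenly among all the windows through it requires no clock, and so leaves no trace.

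Using only these windows costs $T/\sqrt L$ even if nothing is deleted. We therefore let each window borrow from the older records, and we bound the damage done when those records disappear (Theorem 1). For any $R\ge(\ln K+2)\sqrt T$, this gives a traceless learner with regret at most $R$ when there are no deletions, and regret

$$\tilde O\Big(\sqrt T+\min\{k,\,T/\sqrt L\}+\sqrt{kT/R}\Big)\tag{1}$$

when there are at most $k$. A version that knows neither $k$ nor $L$ has regret $\tilde O(\sqrt T+\min\{k,T/L^{1/4}\})$ (Corollary 1).

**Lower bounds (Section 4).** We first show that the minimax regret for known $k$ and $L$ is

$$\Theta\Big(\sqrt{T\ln K}+\min\{k,\,T\sqrt{\ln K/L}\}\Big)\tag{2}$$

under either definition (Lemma 1 and Theorem 2). Our main lower bound shows that traceless learners must also pay the last term of (1) whenever $R$ is below a small multiple of $T/\sqrt L$ (Theorem 3). In its proof the rewards are fair coin flips, and the set of deleted records is independent of them. The adversary exploits only the timing of the deletions. Both lower bounds also hold for approximate unlearning.

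**Learners with placeholders (Section 5).** With placeholders the trade-off disappears. A single learner attains (2), up to logarithmic factors, for all $k$ and $L$ at once (Theorem 4). The two definitions of unlearning are therefore polynomially separated.

### 1.2 Related work

Machine unlearning was introduced by Cao and Yang (2015). Its statistical cost has mostly been studied in the batch setting (Sekhari et al., 2021; Regehr et al., 2026). Our traceless requirement is a form of history independence (Naor and Teague, 2001). Di et al. (2023) showed that deletion requests can be used to trigger poisoning attacks.

The closest work on the problem is that of Hu et al. (2025). They give computationally cheap methods for approximate unlearning in online convex optimization, with a comparator that changes after each deletion. We use ordinary regret over all rounds and ask what is possible at any computational cost. Nguyen-Tang and Arora (2026) use stability to make exact unlearning efficient in reinforcement learning.

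The closest work in technique is that of Gatmiry and Schneider (2024). Their algorithm applies if the deletion schedule is announced in advance. The records that are never deleted then form one order, and the deleted records of each window form another, which gives regret $\tilde O(\sqrt T+\min\{k,\sqrt{kT/L}\})$. Theorem 2 shows that unannounced deletions can cost polynomially more. Schneider and Vodrahalli (2024) study bounded recall, in which all records have the same known lifetime. Averaging over restart times is their algorithm for that case.

Our algorithm also uses two devices from expert aggregation. One is protecting a default strategy at almost no cost (Even-Dar et al., 2008; Sani et al., 2014). The other is stacking such protections across time scales (Kapralov and Panigrahy, 2011). These methods remember what the default strategy earned, which unlearning forbids.

## 2 Model and Preliminaries

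### 2.1 Online learning preliminaries

There are $K\ge2$ experts and a known horizon $T\ge\max\{16,\ln K\}$. In round $t$ the learner plays a distribution $x_t$ on $[K]$ and then receives a reward vector $g_t\in[0,1]^K$, which we call a *record*. Its regret is

$$\max_{i\in[K]}\sum_{t=1}^T\big(g_t(i)-\langle x_t,g_t\rangle\big).$$

Given records with sum $z$, the Hedge algorithm with rate $\eta$ (Freund and Schapire, 1997) plays the gradient of

$$\Phi_\eta(z)=\frac1\eta\ln\Big(\frac1K\sum_i e^{\eta z(i)}\Big).$$

We use two standard inequalities, the first of which is Hoeffding's lemma:

$$\Phi_\eta(z+g)-\Phi_\eta(z)\le\langle\nabla\Phi_\eta(z),g\rangle+\frac\eta8,\qquad \Phi_\eta(z)\ge\max_i z(i)-\frac{\ln K}{\eta}.\tag{3}$$

We write $\varepsilon=1/(KT^2)$ and $\Lambda=\ln(1/\varepsilon)$, so that $\Lambda>6$.

### 2.2 Deletions and unlearning

Let $0\le k\le T$ and $1\le L\le T$. A *$(k,L)$-instance* consists of rewards and a deletion schedule, both fixed in advance and hidden from the learner. At most $k$ records are deleted. Deletions occur between rounds, and $g_t$ is deleted no earlier than the end of round $t+L-1$. Regret counts every round, whether or not its record is later deleted.

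Let $w_t$ be the list of records retained at the start of round $t$, in order of arrival and without timestamps. The *rank* of a record is its position from the end of the list, so the newest record has rank 1. The last $L-1$ arrivals cannot yet be deleted, so a record has rank at least $L$ when it is deleted.

A learner is *traceless* if $x_t=A(w_t)$ for a fixed map $A$. It is a *placeholder learner* if $x_t=A(\tilde w_t)$, where $\tilde w_t$ is $(g_1,\dots,g_{t-1})$ with each deleted record replaced by $\bot$. Every traceless learner is a placeholder learner. We write $\mathrm{Reg}_{k,L}$ for the worst-case regret on $(k,L)$-instances and $\mathrm{Reg}_0$ for the worst-case regret without deletions.

Our algorithms are deterministic. In the lower bounds, a randomized learner is represented by its mean action. We also allow *approximate* learners of either kind. Their actions may depend on the whole past, but must equal the value of $A$ until the first deletion and stay within total variation distance $10^{-4}$ of it afterwards.

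## 3 Algorithms

### 3.1 Two sub-optimal algorithms

*Retrained Hedge* runs Hedge on $w_t$ with rate $\sqrt{8\ln K/T}$. *Windowed Hedge* plays the average, over $m=0,\dots,L-1$, of Hedge with rate $\sqrt{8\ln K/L}$ run on the records of rank at most $m$. Both are traceless.

**Lemma 1.** *Retrained Hedge has $\mathrm{Reg}_{k,L}\le\sqrt{T\ln K}+k$. Windowed Hedge has $\mathrm{Reg}_{k,L}\le3T\sqrt{\ln K/L}$.*

*Proof.* A deletion cannot increase $\Phi_\eta$, and it removes at most one unit from each expert's total. The first bound therefore follows from (3).

For the second, fix a shift $\phi$ and use $m=(t+\phi)\bmod L$ in round $t$. This is Hedge restarted on at most $T/L+2\le 3T/L$ windows, and no record is deleted before its window ends. By (3), each window contributes regret at most $\sqrt{L\ln K}$. Windowed Hedge is the average of these strategies over $\phi$, and regret against a fixed expert is affine in the actions. ∎

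Each algorithm fails where the other succeeds. Retrained Hedge can have linear regret even when every record lives for $T/10$ rounds, and Windowed Hedge has regret $\Omega(T/\sqrt L)$ even without deletions (Schneider and Vodrahalli, 2024). A traceless learner cannot switch between them by counting deletions, because it does not know that any have occurred.

### 3.2 A better algorithm

We keep the splitting among windows and change the learner that runs inside each one. On a window of length $M$, it follows a retrained copy of Hedge by default, and moves to an expert who gains a lead of about $\Lambda\sqrt M$ within the window.

The learner cannot remember what the default earned, since that depends on records that may have been erased. Instead it credits the default with the increase of the Hedge potential across the window, recomputed from the current list. Deleting an old record changes this credit by roughly the learning rate times the best expert's lead. When that lead is large, the default has almost no weight. Thus every deletion is cheap.

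To handle unknown parameters we nest this construction. The algorithm takes a rate $0<\eta_0\le T^{-1/2}$ and window lengths

$$T\ge M_1>\dots>M_J\ge4,$$

each dividing the previous one. Put $\eta_j=M_j^{-1/2}$ for $j\ge1$, so that $\eta_0\le\dots\le\eta_J\le1/2$.

**Potentials.** Each level $j\in\{0,\dots,J\}$ has its own copy of the experts, and these pay a fee of $\eta_j$ per round. A record $g$ is thus represented by the vector $\bar g$ with coordinates $\bar g(j,i)=g(i)-\eta_j$.

For a tuple $\mathbf a=(a_0,\dots,a_j)$ of vectors with these coordinates, and for $u\in[0,1]$, write

$$\mathbf a^u=(a_0,\dots,a_{j-2},\,a_{j-1}+ua_j).$$

Define $F_0(a_0)=\Phi_{\eta_0}(a_0(0,\cdot))$. For $j\ge1$, define

$$G_j(\mathbf a)=F_{j-1}(\mathbf a^1)-F_{j-1}(\mathbf a^0),\qquad F_j(\mathbf a)=\frac1{\eta_j}\ln\Big(e^{\eta_jG_j(\mathbf a)}+\varepsilon\sum_ie^{\eta_ja_j(j,i)}\Big).$$

Here $G_j$ is the credit that level $j$ gives to its default. Let $y_j$ be the gradient of $F_j$ in its last argument. Then

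$$y_j(\mathbf a)=q\,y_{j-1}(\mathbf a^1)+\sum_ip_i\,\mathbf e_{(j,i)},\qquad q=e^{\eta_j(G_j-F_j)},\quad p_i=\varepsilon e^{\eta_j(a_j(j,i)-F_j)}.\tag{4}$$

Since $q+\sum_ip_i=1$, each $y_j$ is a probability vector. Let $X_j(\mathbf a)$ be its marginal on $[K]$.

> **Algorithm 1.** Given the retained list $w$:
>
> 1. For each $m\in\{0,\dots,M_1-1\}$, set $m_0=\infty$, $m_{J+1}=0$, and $m_j=m\bmod M_j$ for $1\le j\le J$.
> 2. Form $\mathbf a(w,m)=(a_0,\dots,a_J)$, where $a_j$ is the sum of $\bar g$ over the records of $w$ with rank in $(m_{j+1},m_j]$.
> 3. Play $\frac1{M_1}\sum_mX_J(\mathbf a(w,m))$.

The algorithm is traceless by construction. For each $m$, the recursion visits only the tuples $(a_0,\dots,a_{j-1},a_j+\dots+a_\ell)$. If the sum of the list is maintained, a round takes $O(M_1J^2K)$ arithmetic operations.

The analysis tracks the quantities

$$\Xi_j(a_0,\dots,a_J)=\sum_{\ell=j}^JF_\ell(a_0,\dots,a_\ell).$$

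The next two lemmas describe how they change. Both are proved in Appendix A.

**Lemma 2.** *For every level $j$ and every record $g$:*

- *(a) $F_j(a_0,\dots,a_j+\bar g)-F_j(a_0,\dots,a_j)\le\langle X_j(a_0,\dots,a_j),g\rangle$.*
- *(b) $\Xi_j(a_0,\dots,a_J)\ge F_j(a_0,\dots,a_{j-1},a_j+\dots+a_J)$.*
- *(c) If $a_j=\dots=a_J=0$, then $\Xi_j\le1/T$.*

**Lemma 3.** *Fix $m$, and delete the record of rank $\rho$ from $w$.*

- *(a) $\Xi_0(\mathbf a(w,m))$ changes by at most $2^{J+1}-1$.*
- *(b) If $0\le c<j\le J$ and $\rho\ge M_{c+1}$, then $\Xi_j(\mathbf a(w,m))$ changes by at most*
$$D_{c,j}:=2^{J+2}(3\Lambda)^{j-c}\,\eta_c\sqrt{M_j}.$$

**Theorem 1.** *Algorithm 1 satisfies*

$$\mathrm{Reg}_{k,L}\le\frac{\ln K+2}{\eta_0}+2^{J+1}k.\tag{5}$$

*For all $0\le c<j\le J$ with $M_{c+1}\le L$, it also satisfies*

$$\mathrm{Reg}_{k,L}\le\frac{4\Lambda T}{\sqrt{M_j}}+kD_{c,j}.\tag{6}$$

*Proof.* Fix a shift $\phi$, and consider the strategy that plays $x_t^\phi=X_J(\mathbf a(w_t,m))$ with $m=(t+\phi)\bmod M_1$. Algorithm 1 is the average of these strategies over $\phi$, so it suffices to bound the regret of each.

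From round $t$ to round $t+1$, the tuple $\mathbf a(w_t,m)$ changes in three steps.

1. The vector $\bar g_t$ is added to $a_J$. By Lemma 2(a), each $\Xi_j$ grows by at most $\langle x_t^\phi,g_t\rangle$.
2. If $M_J$ divides $m+1$, let $\ell\ge1$ be the least level with $M_\ell\mid m+1$. The vectors $a_\ell,\dots,a_J$ are added to $a_{\ell-1}$ and reset to zero. By Lemma 2(b) at level $\ell-1$ and Lemma 2(c) at level $\ell$, each $\Xi_j$ with $j<\ell$ grows by at most $1/T$.
3. The deletions are applied one at a time.

To prove (5), follow $\Xi_0$ from the start, where it is at most $1/T$, through step 1 of round $T$. By Lemma 3(a), its final value is at most

$$\sum_t\langle x_t^\phi,g_t\rangle+1+(2^{J+1}-1)k.$$

By Lemma 2(b) and (3), for every $i$ the final value is at least

$$\sum_tg_t(i)-k-\eta_0T-\frac{\ln K}{\eta_0}.$$

Since $1+\eta_0T\le2/\eta_0$, inequality (5) follows.

To prove (6), divide the rounds into windows, starting a new one whenever $m_j=0$. There are at most $3T/M_j$ windows. Consider one of them, $W$, and let $k_W$ count the deletions between its first and last rounds.

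At the first round of $W$ we have $a_j=\dots=a_J=0$, so $\Xi_j\le1/T$. Until its last round, step 2 occurs only with $\ell>j$. Every deleted record has rank at least $L\ge M_{c+1}$, so Lemma 3(b) applies. After step 1 of the last round, therefore,

$$\Xi_j\le\sum_{t\in W}\langle x_t^\phi,g_t\rangle+\frac{|W|}T+k_WD_{c,j}.$$

Since $|W|\le L$, no record of $W$ has yet been deleted, and $a_j+\dots+a_J=\sum_{t\in W}\bar g_t$. Lemma 2(b) and the definition of $F_j$ give

$$\Xi_j\ge\max_i\sum_{t\in W}g_t(i)-\eta_jM_j-\frac\Lambda{\eta_j}.$$

The regret on $W$ is thus at most $(\Lambda+1)\sqrt{M_j}+|W|/T+k_WD_{c,j}$. Summing over the windows proves (6). ∎

### 3.3 Choosing the window lengths

**Corollary 1.** *Let $R\ge(\ln K+2)\sqrt T$.*

- *(a) For each $k$ and $L$, some traceless learner has $\mathrm{Reg}_0\le R$ and $\mathrm{Reg}_{k,L}$ bounded by (1).*
- *(b) Suppose that $K\le\mathrm{poly}(T)$. For each $L$, a single traceless learner has $\mathrm{Reg}_0\le R$ and, for every $k$,*
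$$\mathrm{Reg}_{k,L}\le T^{o(1)}\Big(R+\min\{k,T/\sqrt L\}+\sqrt{kT/R}\Big).$$
- *(c) A single traceless learner has $\mathrm{Reg}_{k,L}=\tilde O(\sqrt T+\min\{k,T/L^{1/4}\})$ for all $k$ and $L$.*

*Proof.* In (a) and (b), whenever we use Algorithm 1 we take $\eta_0=(\ln K+2)/R$. Then (5) gives $\mathrm{Reg}_0\le R$.

(a) If $k\le T/\sqrt L$ or $L<4$, Retrained Hedge suffices. Otherwise take $J=1$ and $M_1=\min\{L,\lfloor T/(\eta_0k)\rfloor\}$, which is at least 4. Inequality (6) gives regret $O(\Lambda T/\sqrt L+\Lambda\sqrt{\eta_0kT})$.

(b) Let $Q=2^{\lceil\sqrt{\log_2T}\rceil}$. If $L<Q$, Retrained Hedge suffices. Otherwise use the lengths $Q,Q^2,\dots$ that are at most $L$. Then $J\le\sqrt{\log_2T}$, so $Q(6\Lambda)^{J+1}=T^{o(1)}$.

For $k\le T/\sqrt L$, apply (5). For larger $k$, apply (6) with $c=0$ and the largest $M_j\le\min\{L,T/(\eta_0k)\}$. For large $T$ this length exists, and it is within a factor $Q$ of that minimum.

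(c) Take $\eta_0=T^{-1/2}$. Put $e_0=\lceil\log_2T\rceil$ and $e_j=\lceil e_{j-1}/2\rceil$, stopping when $e_J=2$, and let $M_j=2^{e_j}$. Then $2^J=O(\log T)$, so (5) gives $\tilde O(\sqrt T+k)$.

The other bound is trivial for $L<4$. For $L\ge4$, let $M_j$ be the largest length not exceeding $L$, and take $c=j-1$. Then $L\le M_j^2$ and $\eta_c\le2/M_j$. Since $k\le T$, inequality (6) gives $\tilde O(T/\sqrt{M_j})=\tilde O(T/L^{1/4})$. ∎

## 4 Lower bounds for online learning with unlearning

### 4.1 A lower bound for all learners

Our first adversary favours one expert, and later erases just enough of that expert's successes to hide the bias. As in the lower bounds of Gatmiry and Schneider (2024), the bias is small enough that no single round sees sufficient evidence of it.

**Theorem 2.** *Every placeholder learner, exact or approximate, has*

$$\mathrm{Reg}_{k,L}=\Omega\Big(\sqrt{T\ln K}+\min\{k,T\sqrt{\ln K/L}\}\Big).$$

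*Proof.* Fix $\mu\in(0,1)$ with $L\mu^2\le\frac12\ln K$, and draw $i^*$ uniformly from $[K]$. Given $i^*$, all rewards are independent Bernoulli variables, with mean $(1+\mu)/2$ for expert $i^*$ and mean $1/2$ for the others. A record with $g_t(i^*)=1$ is deleted at the end of round $t+L-1$ with probability $2\mu/(1+\mu)$.

Each entry of $\tilde w_t$ from round $t-L$ or earlier equals $\bot$ with probability $\mu$, and is otherwise uniform on $\{0,1\}^K$. Only the remaining entries, fewer than $L$ in number, carry information about $i^*$.

Let $P_i$ be the law of $\tilde w_t$ given $i^*=i$. Let $P_0$ be the law in which these remaining entries are uniform too. The ratio $dP_i/dP_0$ has second moment at most $(1+\mu^2)^L\le\sqrt K$ under $P_0$. By the Cauchy–Schwarz and Jensen inequalities,

$$\frac1K\sum_i\mathbb E_i\,A(\tilde w_t)(i)\le\frac{K^{1/4}}K\sum_i\sqrt{\mathbb E_0\,A(\tilde w_t)(i)}\le K^{-1/4}.$$

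Hence $\mathbb E\,x_t(i^*)\le2^{-1/4}+10^{-4}<0.85$. Round $t$ contributes $\frac\mu2(1-\mathbb E\,x_t(i^*))$ to the expected regret against $i^*$, so the total is at least $\mu T/14$.

First apply this with $L=T$ and $\mu=\sqrt{\ln K/(2T)}$. No deletion takes effect, and we obtain $\mathrm{Reg}_0=\Omega(\sqrt{T\ln K})$. This proves the theorem when $k<\sqrt T$ or $T$ is bounded.

Otherwise take $\mu=\min\{k/(2T),\sqrt{\ln K/(2L)}\}$, so that $\mu T\ge\sqrt T/2$. By a Chernoff bound, more than $k$ deletions occur with probability at most $e^{-k/6}$. That event contributes at most $Te^{-\sqrt T/6}=o(1)$ to the expected regret. Some $(k,L)$-instance therefore has regret $\Omega(\mu T)$. ∎

Together with Lemma 1, this proves (2).

### 4.2 The traceless lower bound

A learner with $\mathrm{Reg}_0\le R$ must follow any bias of order $R/T$ in its list. The adversary can create such a bias with $O(R)$ deletions and remove it with $O(R)$ more. It can therefore steer the learner about $k/R$ times, each time against the majority of the coming rewards.

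**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. If $\sqrt T\le R\le c_0T/\sqrt L$, then every traceless learner, exact or approximate, with $\mathrm{Reg}_0\le R$ has*

$$\mathrm{Reg}_{k,L}=\Omega\big(\sqrt{kT/R}\big).$$

*Proof.* Assume $k\ge1$. Put $C=10^8$, $c_0=1/(2C)$ and $\mu=CR/T$, so that $L\mu^2\le1/4$. Let $B$ be the least odd integer that is at least $16\mu T^2/k$. Then

$$16\mu T\le B\le18CRT/k.$$

If $B>L$, then $\sqrt{kT/R}=O(T/\sqrt L)$. Also $\sqrt{kT/R}\le\max\{k,\sqrt T\}$, so in this case the claim follows from Theorem 2. Assume from now on that $B\le L$.

We encode a record by a sign $\sigma_t$. Expert 1 earns $(1+\sigma_t)/2$ and every other expert earns $(1-\sigma_t)/2$. Write $f_t=2x_t(1)-1$ and $f(w)=2A(w)(1)-1$. The regret equals

$$\frac12\Big(\Big|\sum_t\sigma_t\Big|-\sum_tf_t\sigma_t\Big).$$

*Step 1: the learner follows a small bias.* For $s\in\{\pm1\}$, let $\kappa_s(n)=\mathbb E[1-sf(w)]$, where $w$ consists of $n$ independent signs of mean $s\mu$. On a deletion-free sequence with this bias, the expected regret is at least $\frac\mu2\sum_{n<T}\kappa_s(n)$. Hence $\kappa=\kappa_++\kappa_-$ satisfies

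$$0\le\kappa(n)\le4,\qquad\sum_{n=0}^{T-1}\kappa(n)\le\frac{4T}C.\tag{7}$$

*Step 2: the instance.* Let $\sigma_1,\dots,\sigma_T$ be independent fair signs. Divide time into $N=\lfloor T/B\rfloor\ge T/(2B)$ phases of length $B$. Any leftover rounds have $\mathbb E f_t\sigma_t=0$, and we omit them from the sums below. For each phase, let $s$ be the opposite of the majority of its signs. Write $s_t$ for this value in the phase containing $t$.

Just before a phase, mark each retained record that is old enough to be deleted, independently with probability $\pi=2\mu/(1+\mu)$. Delete the marked records of sign $-s$ immediately. Delete the other marked records when the phase ends, before the next marking.

Let $E$ be the event that every phase has at most $4\mu T$ marks. By a Chernoff bound and $\mu T\ge C\sqrt T$,

$$\Pr(E^c)\le Te^{-\mu T/3}\le\frac1{4CT}.$$

On $E$ there are at most $4\mu TN\le k$ deletions, so we have a $(k,L)$-instance. Also on $E$, at most $8\mu T\le B/2$ records are deleted between consecutive phases. The list length at the first round of a phase therefore grows by at least $B/2$ from each phase to the next. Within a phase it grows by one per round, so each length occurs in at most two rounds. By (7),

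$$\mathbb E\sum_t\kappa(|w_t|)\le\frac{9T}C.\tag{8}$$

*Step 3: the learner follows $s_t$.* Fix a phase and a round $t$ in it. Every record marked for an earlier phase has been deleted, whatever its sign. So the set of rounds retained just before the current marking is independent of all the signs.

Condition on $s=s_t$ and on the set of rounds retained just after the immediate deletions. This determines $n=|w_t|$. The list $w_t$ then consists of three independent parts.

- The surviving records that were old enough to be marked are independent, with mean $s\pi/(2-\pi)=s\mu$.
- The other records from before the phase are independent fair signs. There are fewer than $L$ of them.
- The records from the current phase, fewer than $B\le L$ in number, have density at most 2 with respect to fair signs. This is because we have conditioned only on the majority of the phase.

The law of $w_t$ is thus at most twice a product law in which at most $2L$ entries have mean zero and the rest have mean $s\mu$. Relative to $n$ independent signs of mean $s\mu$, the likelihood ratio of this product law has second moment at most $(1-\mu^2)^{-2L}\le2$. Since $(1-sf)^2\le2(1-sf)$, Cauchy–Schwarz bounds the conditional expectation of $1-sf(w_t)$ by

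$$2\sqrt{2\cdot2\kappa_s(n)}\le4\sqrt{\kappa(n)}.$$

Combining this with (8) and $|f_t-f(w_t)|\le2\cdot10^{-4}$ gives

$$\sum_t\mathbb E(f_t-s_t)^2\le2\sum_t\mathbb E(1-s_tf_t)\le2\Big(\frac{12}{\sqrt C}+2\cdot10^{-4}\Big)T=0.0028\,T.\tag{9}$$

*Step 4: following $s_t$ is costly.* A sum $S$ of $B$ fair signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{B/3}$. Therefore

$$\sum_t\mathbb E\,s_t\sigma_t\le-N\sqrt{B/3}\le-0.288\,T/\sqrt B.$$

Let $\beta_t$ be the conditional mean of $\sigma_t$ given $s_t$, the earlier signs and the marks. These variables determine $f_t$. The signs of a phase have mutual information $\ln2$ with its value of $s$, and are independent of the earlier phases and the marks. By the chain rule and Pinsker's inequality, $\sum_t\mathbb E\beta_t^2\le2\ln2$ within each phase. With (9), Cauchy–Schwarz gives

$$\sum_t\mathbb E(f_t-s_t)\sigma_t=\sum_t\mathbb E(f_t-s_t)\beta_t\le\sqrt{0.0028\,T\cdot2N\ln2}\le0.063\,T/\sqrt B.$$

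The expected regret is thus at least $0.11\,T/\sqrt B$. The event $E^c$ contributes at most $1/(4C)$ of this. Hence some outcome in $E$ has regret at least $T/(10\sqrt B)=\Omega(\sqrt{kT/R})$. ∎

Combining Lemma 1, Corollary 1(a), and Theorems 2 and 3 gives the trade-off.

**Corollary 2.** *Let $V$ be the least value of $\mathrm{Reg}_{k,L}$ among traceless learners with $\mathrm{Reg}_0\le R$. If $(\ln K+2)\sqrt T\le R\le c_0T/\sqrt L$, then*

$$V=\tilde\Theta\Big(\sqrt T+\min\{k,T/\sqrt L\}+\sqrt{kT/R}\Big).$$

*If $R\ge3T\sqrt{\ln K/L}$, then $V$ is given by (2).*

The change between the two regimes is abrupt. Take $K=2$, $k=T$ and $L=T^{0.9}$. A learner that accepts regret $3T^{0.55}$ without deletions can guarantee the same with them. A learner that insists on $c_0T^{0.55}$ without deletions must suffer $\Omega(T^{0.725})$ with them.

Theorem 3 also shows that the exponent $1/4$ in Corollary 1(c) cannot be increased. If $\mathrm{Reg}_0\le R$ with $\sqrt T\le R\le T^{1/2+o(1)}$, take $k=T$ and $L=\lfloor(c_0T/R)^2\rfloor=T^{1-o(1)}$. The regret is then at least $T^{3/4-o(1)}$.

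## 5 Learners with placeholders

A placeholder learner can notice the adversary of Theorem 3 and stop using the affected part of its history. We implement this with the Fixed Share algorithm (Herbster and Warmuth, 1998).

Round $T$ up to a power of two and consider the dyadic intervals of that range. On an interval $I$, Fixed Share starts from the uniform distribution, uses the rate $\eta=\sqrt{\Lambda/|I|}$, and updates by

$$x(i)\leftarrow\Big(1-\frac1T\Big)\frac{x(i)e^{\eta g(i)}}{\sum_{i'}x(i')e^{\eta g(i')}}+\frac1{KT}.$$

It treats $\bot$ as the zero vector. Call $I$ *spoiled* once it contains more than $\sqrt{|I|}$ placeholders.

In round $t$, our learner picks the longest unspoiled dyadic interval containing $t$. One exists, since $\{t\}$ is unspoiled. It runs Fixed Share on the entries of $\tilde w_t$ in that interval and plays the result.

**Theorem 4.** *For all $k$ and $L$, this placeholder learner satisfies*

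$$\mathrm{Reg}_{k,L}=O\Big(\sqrt\Lambda\,\big(\sqrt T+\min\{k\log T,\ T/\sqrt L\}\big)\Big).$$

*Proof.* Spoiling is permanent, so the rounds that use a given interval $I$ are consecutive. Fix an expert $i$. For the current Fixed Share distribution $x$ on $I$, put $\psi=\eta^{-1}\ln(1/x(i))$, which lies in $[0,\Lambda/\eta]$. By Hoeffding's lemma, one update increases $\psi$ by at most

$$\langle x,g\rangle-g(i)+\frac\eta8+\frac2{\eta T}.$$

Up to normalization, $x$ is the image of the uniform vector under a product of nonnegative matrices. Deleting a record $g$ of $I$ replaces one factor $\mathrm{diag}(e^{\eta g})$ by the identity. This multiplies each unnormalized coordinate by a number in $[e^{-\eta},1]$, and so changes $\psi$ by at most 1. At most $\sqrt{|I|}$ such deletions occur before the last use of $I$. The regret on the rounds that use $I$ is therefore at most

$$\frac{\Lambda+2}\eta+\frac{\eta|I|}8+\sqrt{|I|}=O\big(\sqrt{\Lambda|I|}\big).$$

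Every interval that is used is either the root or a child of an interval that is spoiled during one of its own rounds. Such a parent has length greater than $L$. The number of such parents of length $2^h$ is at most $\min\{k2^{-h/2},2T2^{-h}\}$. Their children contribute regret $O(\sqrt\Lambda\min\{k,T2^{-h/2}\})$. Summing over $L<2^h\le2T$ and adding the root proves the theorem. ∎

The rates in this paper also hold, up to logarithmic factors, for bounded Lipschitz convex losses on a ball of fixed dimension. For the upper bounds, use a $1/T$-net as the set of experts and play the mean of $x_t$. For the lower bounds, the two-expert instances are linear problems in one dimension. We leave open the optimal logarithmic factors in Corollary 2 and the corresponding trade-off for strongly convex losses.

## A Omitted proofs

### A.1 Proof of Lemma 2

(a) The inequality $e^{v-v^2}\le1+v$ holds for $v\ge-1/2$. It implies

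$$e^{\eta d-\eta^2}\le1+\eta d\qquad\text{for }|d|\le1\text{ and }0<\eta\le1/2.$$

We use induction on $j$. For $j\ge1$, let $\theta=\langle X_{j-1}(\mathbf a^1),g\rangle\in[0,1]$. By the induction hypothesis, adding $\bar g$ to $a_j$ raises $G_j$ by at most $\theta$. It therefore raises $F_j$ by at most

$$\theta+\frac1{\eta_j}\ln\Big(q+\sum_ip_ie^{\eta_j(g(i)-\theta)-\eta_j^2}\Big)\le\theta+\sum_ip_i\big(g(i)-\theta\big)=\langle X_j(\mathbf a),g\rangle.$$

The base case is the same calculation with $q=0$, $p=X_0(a_0)$ and $\theta=0$.

(b) The claim is an equality for $j=J$. Suppose it holds for $j+1$, and put $z=a_{j+1}+\dots+a_J$. Since $F_{j+1}\ge G_{j+1}$,

$$\Xi_j\ge F_j(a_0,\dots,a_j)+G_{j+1}(a_0,\dots,a_j,z)=F_j(a_0,\dots,a_j+z).$$

(c) We have $F_0(0)=0$. If $\ell\ge1$ and $a_\ell=0$, then $G_\ell=0$ and $F_\ell=\eta_\ell^{-1}\ln(1+\varepsilon K)\le T^{-3/2}$. Finally, $J\le\log_2T\le\sqrt T$. ∎

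### A.2 Proof of Lemma 3

Call a direction $\mathbf b=(b_0,\dots,b_j)$ *small* if $\|b_\ell+\dots+b_{\ell'}\|_\infty\le1$ for all $\ell\le\ell'$.

Call a tuple $(a_0,\dots,a_j)$ *regular* if each $a_\ell$ with $\ell\ge1$ is a nonnegative combination of vectors $\bar g$ with some total weight $\omega_\ell$, and $\omega_\ell+\dots+\omega_j\le M_\ell$ for all $1\le\ell\le j$.

If $\mathbf b$ is small, so are $\mathbf b^0$ and $\mathbf b^1$. If $\mathbf a$ is regular, so is $\mathbf a^u$ for $u\in[0,1]$. The regular tuples form a convex set that contains every $\mathbf a(w,m)$.

Let $\mathbf b$ be the change in $\mathbf a(w,m)$ caused by the deletion. At most one record leaves any interval of ranks, and at most one enters it. Coordinate $(\ell,i)$ of every $\bar g$ lies in $[-\eta_\ell,1-\eta_\ell]$, an interval of length 1 that contains 0. Hence $\mathbf b$ is small. If $\rho\ge M_{c+1}$, then in addition $b_\ell=0$ for all $\ell>c$.

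It therefore suffices to bound the derivatives of the $F_\ell$ in such directions at regular tuples, and to integrate along the segment from the old tuple to the new one. We write $\partial$ for the directional derivative. Each bound below is uniform over the tuples and directions allowed in that part.

**Part (a).** We claim that in every small direction,

$$|\partial F_j|\le2^j,\qquad|\partial y_j|\le2^{j+2}\eta_j\,y_j\quad\text{coordinatewise}.\tag{10}$$

For $j=0$, this follows from $\partial F_0=\langle y_0,b_0\rangle$ and $\partial\ln y_0(0,i)=\eta_0(b_0(0,i)-\partial F_0)$.

For $j\ge1$, induction gives $|\partial G_j|\le2^j$. Hence $\partial F_j=q\,\partial G_j+\sum_ip_ib_j(j,i)$ has absolute value at most $2^j$. By (4), both $|\partial\ln q|$ and $|\partial\ln p_i|$ are at most $2^{j+1}\eta_j$. The product rule in (4), together with $\eta_{j-1}\le\eta_j$, gives the second inequality in (10).

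Summing the first inequality over $j$ proves part (a).

**Part (b).** Now restrict to regular tuples and to small directions with $b_\ell=0$ for $\ell>c$. Put $\gamma_j=2^{c+2}\eta_c(3\Lambda)^{j-c}$. We prove by induction on $j\ge c$ that

$$|\langle\partial y_j,h\rangle|\le\gamma_j\big(\langle y_j,h\rangle+\varepsilon\|h\|_\infty\big)\qquad\text{for every vector }h\ge0,\tag{11}$$

and that for $j>c$,

$$|\partial F_j|\le\gamma_j\sqrt{M_j}.\tag{12}$$

For $j=c$, inequality (11) follows from (10). Let $j>c$, so that $b_j=0$. By the definition of $G_j$,

$$G_j(\mathbf a)=\int_0^1\langle y_{j-1}(\mathbf a^u),a_j\rangle\,du.$$

Let $a_{\max}$ be the largest coordinate of $a_j$, and put $h_0=a_{\max}\mathbf 1-a_j\ge0$. Regularity gives

$$\|h_0\|_\infty\le2M_j,\qquad a_{\max}\le\max_ia_j(j,i)+\eta_jM_j.$$

The coordinates of $\partial y_{j-1}$ sum to zero. Applying (11) at level $j-1$, we obtain

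$$|\partial G_j|=\Big|\int_0^1\langle\partial y_{j-1}(\mathbf a^u),h_0\rangle\,du\Big|\le\gamma_{j-1}\big(a_{\max}-G_j+2\varepsilon M_j\big).$$

Put $r=\eta_j\big(\max_ia_j(j,i)-G_j\big)$. Since $\eta_j^2M_j=1$ and $2\varepsilon\sqrt{M_j}\le1$, it follows that

$$\eta_j|\partial G_j|\le\gamma_{j-1}(r+2).$$

The definition of $q$ gives $q\le e^{\Lambda-r}$. If $r\le2\Lambda$, then $q(r+2)\le(2\Lambda+2)q$. If $r>2\Lambda$, then $q(r+2)\le(r+2)e^{\Lambda-r}\le(2\Lambda+2)\varepsilon$. With $\Gamma=(2\Lambda+2)\gamma_{j-1}$, both cases give

$$\eta_j\,q\,|\partial G_j|\le\Gamma\max\{q,\varepsilon\}.\tag{13}$$

Since $b_j=0$, we have $\partial F_j=q\,\partial G_j$. As $\Gamma\le\gamma_j$, inequality (13) proves (12). It also gives

$$|\partial q|=\eta_jq(1-q)|\partial G_j|\le\Gamma(q+\varepsilon),\qquad|\partial p_i|=\eta_jp_iq|\partial G_j|\le\Gamma p_i.$$

Now differentiate (4), writing $y_{j-1}$ for $y_{j-1}(\mathbf a^1)$. For every $h\ge0$,

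$$\begin{aligned}|\langle\partial y_j,h\rangle|&\le q\gamma_{j-1}\big(\langle y_{j-1},h\rangle+\varepsilon\|h\|_\infty\big)+\Gamma(q+\varepsilon)\langle y_{j-1},h\rangle+\Gamma\sum_ip_ih(j,i)\\&\le(\gamma_{j-1}+\Gamma)\big(\langle y_j,h\rangle+\varepsilon\|h\|_\infty\big).\end{aligned}$$

Because $2\Lambda+3\le3\Lambda$, this proves (11) and completes the induction.

Finally, fix $j>c$. For $\ell>j$ we have $b_\ell=0$, so

$$|\partial F_\ell|\le|\partial G_\ell|\le2\sup|\partial F_{\ell-1}|.$$

By (12), $|\partial F_\ell|\le2^{\ell-j}\gamma_j\sqrt{M_j}$ for all $\ell\ge j$. Summing over $\ell$ and using $c\le j-1$ yields

$$|\partial\Xi_j|\le2^{J-j+1}\gamma_j\sqrt{M_j}\le2^{J+2}(3\Lambda)^{j-c}\eta_c\sqrt{M_j}=D_{c,j}.\qquad∎$$
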